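# Imitation Without Actions: Learning from Expert States in $Q^\pi$-Realizable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning from demonstrations that record only states, with no assumption on the expert. When actions are recorded, Moulin, Neu and Viano showed that linear $Q^\pi$-realizability suffices to match any expert. They asked whether running episodes in the environment can make up for missing actions. We prove that it cannot, even with two features, two steps and an optimal expert.

Our main result is that resets change the answer. Suppose that all policies have linear action values, the reward is linear in known state features, and the learner can return to states that it has visited itself. Then it can match any expert in polynomial time, without observing a single reward or expert action. We show that neither assumption can be dropped.

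Finally, suppose that the learner can instead sample $k$ transitions from each demonstrated state. Then realizability for softmax policies suffices, for general function classes, exactly when $k\ge2$. For a fixed horizon, $A$ actions, a $d$-dimensional class and $2\le k\le1/\varepsilon$, the minimax number of demonstrations is $\widetilde\Theta(A^2d/(k^2\varepsilon^4))$.

## 1 Introduction

In imitation learning from observation, a learner sees the states visited by an expert in a Markov decision process (MDP), but sees neither actions nor rewards. It must find a policy whose return is nearly as high as the expert's. This is the situation of an agent that learns from video.

Existing guarantees for this problem need substantial prior knowledge. Some assume a policy class containing the expert, together with discriminators that are closed under Bellman backups (Sun et al., 2019). Others assume a model of the transitions (Kidambi et al., 2021; Viano et al., 2024; Moulin et al., 2025b).

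When actions are recorded, much less is needed. The SPOIL algorithm of Moulin et al. (2025a) matches an arbitrary expert offline, provided that the action-value functions of the learner's own policies are realizable. That paper ends with two questions about removing the actions. Can one learn from the expert's feature vectors alone? And can one learn efficiently from the expert's states, given trajectory access to a linear $Q^\pi$-realizable MDP?

We answer both questions in the negative, and identify two forms of access that make learning from states possible.

- **Episodes are not enough.** No number of demonstrations and episodes that is independent of the size of the state space guarantees a small error (Theorem 1).
- **Resets are enough.** A learner that can revisit its own states can match any expert in polynomial time (Theorem 2). It is never placed in a demonstrated state, and the expert may visit regions that the learner cannot find.
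- **Two replays are enough, and one is not.** Sampling two transitions from each demonstrated state suffices under the weaker assumptions of SPOIL (Theorem 3). For a finite class $\mathcal Q$, the number of demonstrations is of order $\varepsilon^{-4}\log|\mathcal Q|$. This is the order that SPOIL obtains with actions, and here it is optimal.

The first two results contrast with reward maximization in the same MDPs. There, polynomially many samples suffice both with resets (Yin et al., 2022) and without them (Weisz et al., 2023). To our knowledge, Theorems 2 and 3 are the first guarantees for imitation from states in large MDPs that need no expert class, no transition model and no Bellman completeness. Table 1 summarizes the comparison, and Appendix A discusses the techniques we build on.

**Table 1.** Comparison with related results. The last row is for a fixed horizon.

| Result | Expert data | Access | Assumptions | Outcome |
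|---|---|---|---|---|
| Moulin et al. (2025a) | states, actions | none | softmax $Q^\pi$-realizability | polynomial samples |
| Sun et al. (2019) | states | episodes | expert class, completeness | polynomial samples |
| Moulin et al. (2025b) | features | episodes | linear MDP | polynomial time |
| **Theorem 1** | states | episodes, one replay | linear $Q^\pi$, linear reward | impossible |
| **Theorem 2** | states | resets | linear $Q^\pi$, linear reward | polynomial time |
| **Theorems 1, 3** | states | two replays | softmax $Q^\pi$-realizability | $\widetilde\Theta(A^2\varepsilon^{-4}\log\lvert\mathcal Q\rvert)$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\mathbf e_j$ for the standard basis vectors. For a distribution $\mu$, we let $\mu(f)$ be the mean of $f$. For a distribution $p$ over actions, $f(x,p)=\sum_ap(a)f(x,a)$, and similarly for a policy. The uniform policy is $\mathsf u$.

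## 2 Preliminaries

**Markov decision processes.** The state space is finite, arbitrarily large, and divided into layers $\mathcal X_1,\dots,\mathcal X_H$. There are $A\ge2$ actions. The first state is drawn from $\nu_0$, and action $a$ at $x\in\mathcal X_h$ leads to a state drawn from $P(\cdot\mid x,a)\in\Delta(\mathcal X_{h+1})$.

The reward $r(x)\ge0$ depends only on the state, and its sum along any possible path is at most one. Some restriction of this kind is necessary, since states cannot reveal a preference between two actions with identical transitions.

A Markov policy $\pi=(\pi_h)$ has action values $Q^\pi\in[0,1]$, which equal $r$ on the last layer and otherwise satisfy
$$Q^\pi(x,a)=r(x)+\mathbb E_{x'\sim P(\cdot\mid x,a)}\big[Q^\pi(x',\pi)\big].\tag{1}$$
We write $\rho^\pi$ for the expected return. The following identity holds for any real-valued reward.

**Lemma 1** (Performance difference; Kakade and Langford, 2002). *For Markov policies $\pi$ and $\pi'$,*
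$$\rho^{\pi'}-\rho^\pi=\sum_{h<H}\mathbb E^{\pi'}\big[Q^\pi(X_h,\pi')-Q^\pi(X_h,\pi)\big].$$

**Imitation from states.** A demonstration is an independent state sequence $(X_1,\dots,X_H)$ generated by an expert $\pi_{\mathrm E}$, which may be randomized and history dependent. The goal is a policy $\pi$ with $\rho^{\pi_{\mathrm E}}-\rho^\pi\le\varepsilon$, where $\varepsilon\in(0,1)$.

Our algorithms use one transition from each demonstration. In their analysis we may therefore replace the expert by the Markov policy with the same state-action marginals.

A *call* at $(x,a)$ returns a fresh draw from $P(\cdot\mid x,a)$, and no reward. We consider three forms of access.

- **Episodes:** the learner draws an initial state and plays one trajectory from it. This is trajectory access.
- **Resets:** the learner draws initial states and may make calls at any state that it has reached itself. This is also known as local access.
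- **$k$ replays:** the learner may make $k$ calls at each state of each demonstration.

The first assumption below is the standard form of linear $Q^\pi$-realizability. The second is standard in apprenticeship learning. In both, $B\ge1$ is known.

**Assumption 1** (Linear $Q^\pi$-realizability). There are known features $\varphi(x,a)\in\mathbb R^d$ of norm at most one. For every Markov policy $\pi$ and layer $h$, we have $Q^\pi=\langle\varphi,\theta_h^\pi\rangle$ on that layer, with $\|\theta^\pi_h\|\le B$.

**Assumption 2** (Linear reward). There are known features $\psi(x)\in\mathbb R^d$ of norm at most one such that $r=\langle\psi,u_h\rangle$ on $\mathcal X_h$, with $\|u_h\|\le B$.

Assumption 1 concerns only the true reward. Other rewards that are linear in $\psi$ can have arbitrarily complicated action values.

The last assumption is the finite-horizon version of the one used by SPOIL. Let $\mathcal Q_h$ be a known compact class of functions on layer $h$ with values in $[-R,R]$, where $R\ge1$. Given $K$ and $\eta$, let $\Pi_h$ contain the decision rules $p(a\mid x)\propto\exp(\eta\sum_tQ_t(x,a))$, where the sum has at most $K$ terms, all in $\mathcal Q_h$.

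**Assumption 3** (Softmax $Q^\pi$-realizability). For every $\pi\in\Pi_1\times\dots\times\Pi_H$ and every $h$, the restriction of $Q^\pi$ to layer $h$ belongs to $\mathcal Q_h$.

Running times count arithmetic operations and feature evaluations. We treat eigendecomposition and convex quadratic programming as exact polynomial-time operations.

## 3 Imitation without actions

Let $(X,A^{\mathrm E},X')$ be the expert's transition at layer $h$, and define
$$\mathcal L_h(p;Q)=\mathbb E\big[Q(X,A^{\mathrm E})-Q(X,p)\big].$$
By Lemma 1, $\rho^{\pi_{\mathrm E}}-\rho^\pi=\sum_{h<H}\mathcal L_h(\pi_h;Q^\pi)$. On layer $h$, the function $Q^\pi$ depends only on later decision rules. Both of our algorithms therefore set $\pi_H=\mathsf u$ and work backward, aiming for
$$\mathcal L_h(\pi_h;Q^\pi)\le\varepsilon/H.\tag{2}$$

SPOIL makes this objective small for all candidate functions $Q$ at once. This is feasible because the expert's own rule makes it zero. Without actions, one can try to evaluate $Q(X,A^{\mathrm E})$ from the next state through (1). This is valid for the true $Q^\pi$, but may fail for other candidates. Those candidates can then impose false requirements that conflict with the true one.

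### 3.1 Episodes are not enough

Our first result shows that no algorithm can resolve this conflict using episodes.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $m\ge1$, let $A\ge4$ be even, and let $\varepsilon\le1/40$. Let $n,T,k\ge0$ be integers such that either*

1. *$n\,k(k-1)\le c\,mA^2/\varepsilon^4$ and $k\le1+(80\varepsilon)^{-2}$, or*
2. *$n\le c\,m/\varepsilon^2$.*

*Then there is a family of MDPs with $H=2$ and $O(m(n+T+1)^2)$ states, each with a deterministic optimal expert, such that every learner with $n$ demonstrations, $T$ episodes and $k$ replays has*
$$\mathbb E[\rho^{\pi_{\mathrm E}}-\rho^\pi]\ge\varepsilon$$
*on some member. All members satisfy Assumptions 1 and 2 with common features, $d=2m$ and $B=\sqrt d$. They also satisfy Assumption 3 with common classes of $2^m$ functions, linear in these features, and $R=1$.*

For $k\le1$, the first condition holds for every $n$ and $T$. Taking $m=1$ shows that constant accuracy requires $\Omega(\sqrt{|\mathcal X|})$ samples even when $d=2$. The proof is in Appendix B.1, where we also transfer this conclusion to the discounted setting of Moulin et al. (2025a).

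The construction has two candidate rewards that favor different actions. The expert maximizes the true reward. It also raises the false one by the same amount, using an action whose identity varies unpredictably with the state. A learner that tries each state only once cannot distinguish this hidden control from noise.

### 3.2 Imitation with resets

With resets, the learner can test a candidate Bellman equation by sampling a transition twice. A second difficulty remains. The expert may visit regions that the learner cannot find, and an equation that passed every test may be false there. Enforcing all surviving equations on average would let these regions distort the policy elsewhere.

We instead forecast the expert's next features and solve the equations separately at each state. The forecast need not be accurate. It only has to pass $d^2+d$ moment tests. These tests ensure that, on average, the equations are unsolvable only where the choice of action hardly affects the true value.

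Fix a layer $h$ and the later decision rules. For $y\in\mathbb R^d$, let
$$z(x,a,y)=\big(\varphi(x,a),\,-\psi(x),\,-y\big)\in\mathbb R^{3d}.$$
Let $\Gamma$ be an orthogonal projector on $\mathbb R^{3d}$, whose range represents the surviving equations. Let $\hat y$ be a map from $\mathcal X_h$ to the unit ball, which forecasts $Y=\varphi(X',\pi_{h+1})$. With a fixed rule for ties, define
$$p(x)\in\operatorname*{arg\,min}_{q\in\Delta([A])}\|\Gamma z(x,q,\hat y(x))\|,\qquad e(x)=\Gamma z(x,p(x),\hat y(x)).\tag{3}$$

We *flag* $x$ if $\|e(x)\|>\kappa$, and write $\chi(x)$ for the indicator of this event. Let $v(x)=e(x)/\|e(x)\|$ at flagged states and $v(x)=0$ elsewhere. Let $v_3(x)$ be its last $d$ coordinates, and let $C(x)$ be the covariance matrix of $\varphi(x,a)$ under a uniform action. The *tests* associated with $\hat y$ are
$$x\mapsto C_{jl}(x)\,v_3(x)\quad(j,l\in[d]),\qquad x\mapsto(1-\chi(x))\,\mathbf e_j\quad(j\in[d]).\tag{4}$$
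All of them take values in the unit ball.

> **Algorithm 1: Imitation with resets**
>
> **Parameters:** $\xi,\zeta,\tau,\kappa\in(0,1)$.
>
> **Explore.** For $h=1,\dots,H-1$:
>
> 1. Call $\nu_0$ and each pair in $\mathcal C_1\cup\dots\cup\mathcal C_{h-1}$ a *source*. Let $\mu_h$ be the law of the state at layer $h$ obtained by starting from a uniformly chosen source and continuing with uniform actions.
> 2. Start with $\mathcal C_h=\emptyset$, and maintain $\Sigma_h=\xi^2I+\sum_{(x,a)\in\mathcal C_h}\varphi(x,a)\varphi(x,a)^\top$.
> 3. Draw a fresh batch from $\mu_h$. If a sampled state has an action with $\|\varphi(x,a)\|_{\Sigma_h^{-1}}>1$, add one such pair to $\mathcal C_h$ and repeat this step.
>
> **Imitate.** Set $\pi_H=\mathsf u$. For $h=H-1,\dots,1$:
>
> 4. Repeatedly draw $x\sim\mu_h$, a uniform action $a$, and two successors $x',x''$ of $(x,a)$. Let $\widehat M$ be the symmetrized average of $z(x,a,\varphi(x',\pi_{h+1}))\,z(x,a,\varphi(x'',\pi_{h+1}))^\top$. Let $\Gamma$ project onto the eigenvectors of $\widehat M$ with eigenvalue at most $\zeta$.
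> 5. Start with $\hat y=0$.
> 6. Using fresh demonstrations, estimate $\mathbb E\langle t(X),Y-\hat y(X)\rangle$ to accuracy $\tau$ for each test $t$ in (4). If an estimate exceeds $2\tau$ in absolute value, add $\pm\tau t$ to $\hat y$ with the sign of that estimate, project pointwise onto the unit ball, and repeat this step with the new tests.
> 7. Set $\pi_h(\cdot\mid x)=p(x)$, as in (3).

The forecast is stored as its list of updates. It is evaluated at a new state by applying them in order, solving one quadratic program per update.

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 1 with the parameters in Section 4.1. For any expert, its output satisfies $\rho^{\pi_{\mathrm E}}-\rho^\pi\le\varepsilon$ with probability at least $1-\delta$. The number of demonstrations, the number of calls, the running time, and the time to evaluate $\pi$ at a state are all polynomial in $d,A,H,B,1/\varepsilon$ and $\log(1/\delta)$.*

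The next result shows that each ingredient is needed. Its last part answers the question about feature vectors. The proof is in Appendix B.2.

**Proposition 1.** *Fix any numbers $n$ of demonstrations and $T$ of calls and initial draws. In each case below there is a family with $d=A=2$, $B=2$ and deterministic optimal experts on which every learner has worst-case expected error at least $1/10$.*

1. *The learner has resets, $T\le2^{H-5}$, and Assumption 2 holds. Assumption 1 is weakened to Assumption 3 with a linear class.*
2. *The learner has resets, $H=3$, and only Assumption 1 is imposed.*
3. *The learner knows the transitions, $H=4$, and Assumptions 1 and 2 hold. Each demonstration shows the vectors $\varphi(X_h,A^{\mathrm E}_h)$ in place of the states.*

### 3.3 Imitation with replays

Replays let the learner test candidates at the expert's own states. This removes the need for exploration and for a reward class.

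Fix $h$ and the later decision rules. A pair $f=(Q,Q')\in\mathcal Q_h\times\mathcal Q_{h+1}$ implies the reward
$$g_f(x,a)=Q(x,a)-\mathbb E_{x'\sim P(\cdot\mid x,a)}[Q'(x',\pi_{h+1})].$$
For the true pair, this is $r(x)$, which does not depend on the action. We therefore test whether
$$S(f)=\mathbb E\big[\operatorname{Var}_{a\sim\mathsf u}g_f(X,a)\big]$$
is small.

Take $n$ demonstrated transitions $(X_i,X_i')$ at layer $h$. For each, draw a uniform sign $s_i$ and a uniform action $a_i^1$. Set $a_i^2=a_i^1$ if $s_i=-1$, and draw $a_i^2$ independently and uniformly otherwise.

For $j=1,2$, make $\lfloor k/2\rfloor$ calls at $(X_i,a_i^j)$. Let $\hat g_i^j(f)$ be $Q(X_i,a_i^j)$ minus the average of $Q'(\cdot,\pi_{h+1})$ over these calls. Define
$$\widehat S(f)=\frac1n\sum_{i}s_i\big(\hat g_i^1(f)-\hat g_i^2(f)\big)^2,$$
$$\widehat{\mathcal L}(p;f)=\frac1n\sum_i\big(\hat g_i^1(f)+Q'(X_i',\pi_{h+1})-Q(X_i,p)\big).$$
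We use the parameters
$$\varepsilon_0=\frac{\varepsilon}{RH},\qquad K=\Big\lceil\frac{72\log A}{\varepsilon_0^2}\Big\rceil,\qquad\eta=\frac1R\sqrt{\frac{2\log A}K},\qquad\lambda=\frac{R^2\varepsilon_0^2}{2500A}.$$

> **Algorithm 2: Imitation with replays**
>
> Set $\pi_H=\mathsf u$. For $h=H-1,\dots,1$, using $n$ fresh demonstrations:
>
> 1. Let $\mathcal F=\{f:\widehat S(f)\le\lambda\}$ and $p_1=\mathsf u$.
> 2. For $t=1,\dots,K$, choose $f_t=(Q_t,Q_t')\in\arg\max_{f\in\mathcal F}\widehat{\mathcal L}(p_t;f)$ and set $p_{t+1}\propto p_t\,e^{\eta Q_t}$.
> 3. Let $\pi_h$ be the iterate $p_t$ with the smallest value of $\widehat{\mathcal L}(p_t;f_t)$.

Step 2 is the SPOIL iteration, restricted to candidates that pass the test.

Put $\varepsilon'=10^{-6}\varepsilon_0^2/A$. Let $D$ bound the log covering number of each $\mathcal Q_h$ at scale $R\varepsilon'$ in the supremum norm. Let $D_\Pi$ bound that of each $\Pi_h$ at scale $\varepsilon'$ in the distance $\max_x\|p(\cdot\mid x)-p'(\cdot\mid x)\|_1$.

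**Theorem 3.** *Let Assumption 3 hold, let $k\ge2$, and put $\iota=D+\log(4H/\delta)$. There is a universal $C_0$ such that, if*
$$n\ge C_0\left(\frac{A\iota+D_\Pi}{\varepsilon_0^2}+\frac{A^2\iota}{k^2\varepsilon_0^4}\right),\tag{5}$$
*then for any expert, Algorithm 2 uses at most $Hn$ demonstrations and achieves $\rho^{\pi_{\mathrm E}}-\rho^\pi\le\varepsilon$ with probability at least $1-\delta$.*

*If $\mathcal Q_h=\{\langle\varphi,\theta\rangle:\|\theta\|\le R\}$ with $\|\varphi\|\le1$, the guarantee also holds with $\mathcal F$ replaced by an explicit ellipsoid. The algorithm then runs in polynomial time.*

For a class inside a $d$-dimensional linear space, the usual volume bound gives $D,D_\Pi=\widetilde O(d)$. For fixed $H$ and $R$, small $\varepsilon$, and $2\le k\le1/\varepsilon$, Theorems 1 and 3 thus determine the minimax number of demonstrations:
$$\widetilde\Theta\big(A^2d/(k^2\varepsilon^4)\big).$$
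For finite classes, $D_\Pi\le K\log(|\mathcal Q|+1)$. The rate with two replays is therefore $\widetilde\Theta(A^2\varepsilon^{-4}\log|\mathcal Q|)$.

## 4 Analysis

### 4.1 Resets

The proof of Theorem 2 has three steps. We first show that exploration covers the states where actions matter. We then show that the surviving equations hold at those states. Finally, we use the tests to control flagged and unflagged states separately.

Each insertion into $\mathcal C_h$ at least doubles $\det\Sigma_h$. Hence $2^{|\mathcal C_h|}\le(1+|\mathcal C_h|/\xi^2)^d$, and the number of sources is at most some $N=O(Hd\log(2d/\xi))$. Set
$$\kappa=\frac{\varepsilon}{8BH},\qquad\omega=\frac{\kappa^3}A,\qquad\tau=\frac{\omega}{9dB^2},\qquad\zeta=\frac{\omega^2}{216N^2Ad},$$
and choose $\xi$ so that $72H^2(N+B)\xi\le\omega$. Since $N$ is logarithmic in $1/\xi$, all these parameters can be taken inverse polynomial.

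Call $x\in\mathcal X_h$ *covered* if $\|\varphi(x,a)\|_{\Sigma_h^{-1}}\le1$ for all $a$, using the final $\Sigma_h$. We work on the event that

- $\mu_h$ gives mass at most $\xi$ to uncovered states, for every $h<H$;
- each $\widehat M$ is within $\zeta^2$ of its conditional mean in operator norm;
- every estimate in Step 6 has error at most $\tau$.

We cap Step 6 at $\lceil\tau^{-2}\rceil+1$ rounds per layer, which Lemma 5 shows is harmless. A batch of size $b$ misses a set of mass above $\xi$ with probability at most $e^{-b\xi}$. Together with Hoeffding's inequality and a union bound, this shows that batches of polynomial size give the event probability at least $1-\delta$. All the resource bounds in Theorem 2 follow.

Define the *range* of a state under $\pi$ by
$$\operatorname{rg}^\pi(x)=\max_aQ^\pi(x,a)-\min_aQ^\pi(x,a).$$
The next lemma is a form of an observation of Weisz et al. (2023).

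**Lemma 2.** *Let $\pi,\pi'$ be Markov policies, and let $F:\mathcal X_h\to\mathbb R$ satisfy $|F|\le\operatorname{rg}^\pi$. There are Markov policies $\pi^+,\pi^-$ such that, for all $t<h$,*
$$\mathbb E^{\pi'}[F(X_h)\mid X_t=x,A_t=a]=Q^{\pi^+}(x,a)-Q^{\pi^-}(x,a).$$

*Proof.* Choose decision rules $p^\pm$ with $Q^\pi(x,p^+)-Q^\pi(x,p^-)=F(x)$ on $\mathcal X_h$. Let $\pi^\pm$ follow $\pi'$ before layer $h$, $p^\pm$ at layer $h$, and $\pi$ afterward. The rewards before layer $h$ cancel in the difference. ∎

**Lemma 3** (Coverage). *For all Markov policies $\pi,\pi'$, all $h<H$ and all $f:\mathcal X_h\to[0,1]$,*
$$\mathbb E^{\pi'}[\operatorname{rg}^\pi(X_h)f(X_h)]\le2N\mu_h(f)+\omega/6.$$

*Proof.* Let $\pi^\circ$ follow $\pi'$ at covered states and $\mathsf u$ elsewhere. We first show that any $F$ on layer $h$ that is bounded in absolute value by the range of some policy satisfies
$$|\mathbb E^{\pi^\circ}F(X_h)|\le2N\mu_h(|F|)+4HB\xi.\tag{6}$$

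By Lemma 2 and Assumption 1, $\mathbb E^{\mathsf u}[F(X_h)\mid X_t=x,A_t=a]=\langle\varphi(x,a),w_t\rangle$ with $\|w_t\|\le2B$. At a covered state,
$$|\langle\varphi(x,a),w_t\rangle|\le\|w_t\|_{\Sigma_t}\le2B\xi+\sum_{(\bar x,\bar a)\in\mathcal C_t}|\langle\varphi(\bar x,\bar a),w_t\rangle|.$$
Each term of the sum is the absolute value of the mean of $F$ from one source. Lemma 1 with reward $F$ gives
$$\mathbb E^{\pi^\circ}F=\mathbb E^{\mathsf u}F+\sum_{t<h}\mathbb E^{\pi^\circ}\big\langle\varphi(X_t,\pi^\circ)-\varphi(X_t,\mathsf u),w_t\big\rangle.$$
Uncovered states contribute zero, and $\mathbb E^{\mathsf u}F$ is the mean from the source $\nu_0$. The absolute means from all sources sum to at most $N\mu_h(|F|)$. This proves (6).

Now take $F=\operatorname{rg}^\pi f$, and let $\pi^\pm$ be given by Lemma 2 for $\pi'$. Another application of Lemma 1 gives
$$\mathbb E^{\pi'}F-\mathbb E^{\pi^\circ}F=\sum_{t<h}\mathbb E^{\pi^\circ}[F_t^+(X_t)-F_t^-(X_t)],$$
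where $F_t^\pm(x)=Q^{\pi^\pm}(x,\pi')-Q^{\pi^\pm}(x,\pi^\circ)$. These functions vanish at covered states and satisfy $|F_t^\pm|\le\operatorname{rg}^{\pi^\pm}\le1$. By (6) at layer $t$, each has mean at most $2N\xi+4HB\xi$ in absolute value. Therefore
$$\mathbb E^{\pi'}F\le2N\mu_h(f)+12H^2(N+B)\xi\le2N\mu_h(f)+\omega/6.\qquad∎$$

Fix a layer $h$, and let $\pi$ be the policy under construction. Write
$$\bar y(x,a)=\mathbb E_{x'\sim P(\cdot\mid x,a)}\varphi(x',\pi_{h+1}),\qquad\bar z(x,a)=z(x,a,\bar y(x,a)),\qquad w=(\theta_h^\pi,u_h,\theta_{h+1}^\pi).$$
We have $\|w\|\le2B$, and $\|z\|\le2$ whenever $\|y\|\le1$. By (1), for every action distribution $q$,
$$\langle w,z(x,q,\bar y(x,a))\rangle=Q^\pi(x,q)-Q^\pi(x,a).\tag{7}$$
In particular, $\langle w,\bar z(x,a)\rangle=0$ everywhere.

**Lemma 4** (Surviving equations). *We have $\|(I-\Gamma)w\|\le2B\zeta$ and*
$$\mathbb E\big[\operatorname{rg}^\pi(X)\,\|\Gamma\bar z(X,A^{\mathrm E})\|\big]\le2\omega/3.$$

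*Proof.* The two successors in Step 4 are conditionally independent, so $\widehat M$ has mean $M=\mathbb E_{x\sim\mu_h,a\sim\mathsf u}[\bar z\bar z^\top]$. Since $Mw=0$,
$$\zeta\|(I-\Gamma)w\|\le\|\widehat Mw\|\le\zeta^2\|w\|.$$
This proves the first claim.

Next, $\operatorname{tr}(\Gamma M)\le3d(\zeta+\zeta^2)\le6d\zeta$. The function $f(x)=\frac12\max_a\|\Gamma\bar z(x,a)\|$ takes values in $[0,1]$ and therefore satisfies $\mu_h(f)\le\frac12\sqrt{6Ad\zeta}$. Apply Lemma 3 with $\pi'=\pi_{\mathrm E}$. The expectation in the statement is at most $2N\sqrt{6Ad\zeta}+\omega/3=2\omega/3$. ∎

**Lemma 5** (Forecast). *Step 6 makes at most $\tau^{-2}$ updates. The final forecast satisfies $|\mathbb E\langle t(X),Y-\hat y(X)\rangle|\le3\tau$ for each of its own tests.*

*Proof.* A signed test used in an update has true correlation greater than $\tau$ with $Y-\hat y(X)$. Projection onto the unit ball cannot increase the distance to $Y$. Each update thus reduces $\mathbb E\|Y-\hat y(X)\|^2$ by at least $2\tau^2-\tau^2$. This quantity starts at a value of at most one. The second claim follows from the stopping rule. ∎

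*Proof of Theorem 2.* It remains to establish (2).

**Flagged states.** Let
$$s(x)=(\theta_h^\pi)^\top C(x)\theta_h^\pi=\operatorname{Var}_{a\sim\mathsf u}Q^\pi(x,a).$$
Then $s\le\operatorname{rg}^\pi$ and $(\operatorname{rg}^\pi)^2\le2As$.

The vector $e(x)$ is the point of smallest norm in the convex hull of the vectors $\Gamma z(x,a,\hat y(x))$. Its inner product with each of them is therefore at least $\|e(x)\|^2$. Since $\Gamma v=v$, this gives
$$\langle v(x),z(x,a,\hat y(x))\rangle\ge\kappa\chi(x)\qquad\text{for every }a.$$
In particular, the inequality holds for the unobserved expert action. Multiplying by $s$ and taking expectations,
$$\kappa\,\mathbb E[s(X)\chi(X)]\le\mathbb E\big[s(X)\langle v(X),z(X,A^{\mathrm E},Y)\rangle\big]+\mathbb E\big[s(X)\langle v_3(X),Y-\hat y(X)\rangle\big].$$

In the first term, conditioning on $(X,A^{\mathrm E})$ replaces $z$ by $\bar z$. Lemma 4 bounds the result by $2\omega/3$. The second term is a linear combination of the first family of tests in (4), with coefficients of total absolute value $\|\theta_h^\pi\|_1^2\le dB^2$. Lemma 5 bounds it by $3dB^2\tau=\omega/3$.

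Thus $\mathbb E[s\chi]\le\omega/\kappa=\kappa^2/A$. By Cauchy–Schwarz, the contribution of flagged states to $\mathcal L_h(\pi_h;Q^\pi)$ is at most
$$\mathbb E[\chi\operatorname{rg}^\pi]\le\sqrt{2A\,\mathbb E[s\chi]}\le\sqrt2\,\kappa.$$

**Unflagged states.** By (7), their contribution is
$$-\mathbb E\big[(1-\chi)\langle w,z(X,p(X),Y)\rangle\big]
=-\mathbb E\big[(1-\chi)\langle w,z(X,p(X),\hat y(X))\rangle\big]+\big\langle\theta_{h+1}^\pi,\mathbb E[(1-\chi)(Y-\hat y(X))]\big\rangle.$$
At an unflagged state, Lemma 4 gives
$$|\langle w,z(x,p(x),\hat y(x))\rangle|\le\|w\|\|e(x)\|+2\|(I-\Gamma)w\|\le2B\kappa+4B\zeta.$$
The second family of tests bounds the remaining term by $3\sqrt dB\tau$.

Adding the two contributions,
$$\mathcal L_h(\pi_h;Q^\pi)\le\sqrt2\kappa+2B\kappa+4B\zeta+3\sqrt dB\tau\le8B\kappa=\varepsilon/H.\qquad∎$$

### 4.2 Replays

Condition on the later decision rules, which are independent of the data for layer $h$. For fixed $p$ and $f=(Q,Q')$, the mean of $\widehat{\mathcal L}(p;f)$ is
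$$\widetilde{\mathcal L}(p;f)=\mathbb E\big[g_f(X,\mathsf u)+Q'(X',\pi_{h+1})-Q(X,p)\big].$$
The definition of $g_f$ and Cauchy–Schwarz give
$$|\mathcal L_h(p;Q)-\widetilde{\mathcal L}(p;f)|=\big|\mathbb E[g_f(X,A^{\mathrm E})-g_f(X,\mathsf u)]\big|\le\sqrt{A\,S(f)}.\tag{8}$$
The following lemma is proved in Appendix B.3.

**Lemma 6.** *Under (5), with probability at least $1-\delta/H$, all $f\in\mathcal Q_h\times\mathcal Q_{h+1}$ and $p\in\Pi_h$ satisfy*
$$|\widehat S(f)-S(f)|\le S(f)/2+\lambda,\qquad|\widehat{\mathcal L}(p;f)-\widetilde{\mathcal L}(p;f)|\le R\varepsilon_0/24.$$

*Proof of Theorem 3.* Work on the event of Lemma 6. The true pair $f^\star$ has $S(f^\star)=0$, so it belongs to $\mathcal F$. Every $f\in\mathcal F$ has $S(f)\le4\lambda$. By (8),
$$|\widehat{\mathcal L}(p;f)-\mathcal L_h(p;Q)|\le R\varepsilon_0/12\qquad(f\in\mathcal F,\ p\in\Pi_h).$$

Exponential weights with gains in $[-R,R]$ has regret at most $\eta^{-1}\log A+\eta KR^2/2$ against any fixed action distribution (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Apply this at each state, against the expert's rule, to obtain $K^{-1}\sum_t\mathcal L_h(p_t;Q_t)\le R\varepsilon_0/6$. Consequently,
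$$\mathcal L_h(\pi_h;Q^\pi)\le\min_t\widehat{\mathcal L}(p_t;f_t)+\frac{R\varepsilon_0}{12}\le\frac1K\sum_t\mathcal L_h(p_t;Q_t)+\frac{R\varepsilon_0}6\le\frac{\varepsilon}{3H}.\tag{9}$$
A union bound over layers proves the first claim.

In the linear case, identify $f$ with $w=(\theta,\theta')\in\mathbb R^{2d}$. Then $\widehat{\mathcal L}$ is linear in $w$, while $S$ and $\widehat S$ are quadratic forms. Applying Lemma 6 on the sphere of radius $R$ and rescaling gives
$$|\widehat S(w)-S(w)|\le S(w)/2+\lambda\|w\|^2/R^2\qquad\text{for all }w.$$
Define the symmetric matrix $\Lambda$ by $w^\top\Lambda w=\widehat S(w)+2\lambda\|w\|^2/R^2$. It is positive definite. Take $\mathcal F=\{w:w^\top\Lambda w\le\lambda\}$.

Every point of this ellipsoid has $\|w\|\le R$ and $S(w)\le2\lambda$. The true parameter has $\|w^\star\|^2\le2R^2$ and $S(w^\star)=0$, so $w^\star/3\in\mathcal F$. Thus (9) holds for $Q^\pi/3$, which gives (2). Finally, the maximizer of a nonzero linear function $\langle w,g\rangle$ over $\mathcal F$ is $\sqrt\lambda\,\Lambda^{-1}g/\|g\|_{\Lambda^{-1}}$, so each update takes polynomial time. ∎

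## 5 Conclusions

Under $Q^\pi$-realizability, the ability to sample twice from the same state can replace the expert's actions, while episodes alone cannot. Under the standard linear assumptions, it is enough to do this at the learner's own states. Two questions remain.

**Better rates.** The polynomial in Theorem 2 is large: our analysis uses on the order of $\varepsilon^{-12}$ demonstrations. We do not know whether order $\varepsilon^{-2}$ is attainable in polynomial time. We also do not claim that the horizon dependence in Theorem 3 is optimal.

**Beyond layered linear models.** Our upper bounds use backward induction over a finite horizon, and Theorem 2 uses linearity both to explore and to obtain a short list of tests. Extending it to stationary discounted policies or to general function classes is open.

## Appendix A. Additional related works

Apprenticeship learning (Abbeel and Ng, 2004; Syed and Schapire, 2007) needs only the expert's feature expectations, but it must plan for every candidate reward. Assumption 1 supports planning only for the true one. Inverse dynamics methods (Torabi et al., 2018) use episodes, so Theorem 1 applies to them.

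Swamy et al. (2023) use resets to expert states to avoid exploration in inverse reinforcement learning. Our replays have the further role of eliminating false candidates. Viano et al. (2026) weaken the assumption of SPOIL to realizability of the expert's action values, using an expert that supplies actions interactively.

Ranges and their linear backups were introduced by Weisz et al. (2023) and developed by Mhammedi (2024). Ke et al. (2026) give an efficient online algorithm for deterministic transitions. All three observe rewards. Our exploration phase is a reward-free use of core sets, as in Yin et al. (2022).

Double sampling goes back to Baird (1995), and Xie et al. (2021) restrict critics by Bellman consistency. The forecast update is the standard one from multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). What we add is the choice of tests in (4), and the argument that flagged states have small true range. Hiding transition structure among many indistinguishable states is a known lower-bound device; see Foster et al. (2022).

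## Appendix B. Omitted proofs

### B.1 Proof of Theorem 1 (episodes and replays)

**Construction.** Put $\alpha=10\varepsilon\le1/4$, $G=A/2$, $\alpha'=\alpha G/(G-1)\le2\alpha$, and $Z=100(n+T+1)^2$.

The initial state $(\ell,z)$ is uniform on $[m]\times[Z]$. We call $\ell$ its context. Actions are pairs $(i,b)\in\{1,2\}\times[G]$. The second state is $(\ell,y_1,y_2)$, with $y_1,y_2\in\{-1,1\}$.

An instance is specified by $j\in\{1,2\}^m$ and a secret $\sigma(\ell,z)\in[G]$ for each initial state. Given the state and action, the two signs are independent, with means
$$\mathbb E[y_q]=\alpha\mathbf 1\{i=q\}+\mathbf 1\{q\ne j_\ell\}\,\alpha'\big(\mathbf 1\{b=\sigma(\ell,z)\}-1/G\big).\tag{10}$$
These means lie in $[-\alpha,2\alpha]$. The reward is zero on the first layer and $(1+y_{j_\ell})/2$ on the second.

For every policy, the action value is $(1+\alpha\mathbf 1\{i=j_\ell\})/2$ on the first layer and equals the reward on the second. The instance affects it only through $j$, which gives a class of size $2^m$.

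For the features, use $m$ blocks of two coordinates. Put the two possible action values, divided by $\sqrt2$, in block $\ell$, and zeros elsewhere. Then $\|\varphi\|\le1$, and the parameter $\sqrt2(\mathbf e_{j_\ell})_{\ell\le m}$ has norm $\sqrt{2m}$. Taking $\psi=\varphi$ on the second layer and $\psi=0$ on the first verifies Assumption 2.

The expert plays $(j_\ell,\sigma(\ell,z))$, which is optimal. Both signs then have mean $\alpha$, so demonstrations have the same law in every instance. The error of a policy is
$$\frac\alpha2\,\mathbb P^\pi(i\ne j_\ell).\tag{11}$$

**An idealized experiment.** Draw $j$ and all secrets independently and uniformly. Consider the experiment in which each draw of an initial state receives its own independent secret. It can be coupled to the real experiment unless a state is drawn twice, which has probability at most $1/100$. We may assume that exactly $k$ calls are made on each demonstration, since unused calls can be made at the end.

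Fix a context $\ell$ and the other coordinates of $j$. Let $\mathbb P_1,\mathbb P_2$ be the laws of the learner's transcript when $j_\ell=1,2$. Let $\mathbb P_0$ be the law obtained by deleting the second term of (10) from calls in context $\ell$, while keeping the same demonstrations. We bound $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. The bound for $\mathbb P_2$ is identical.

**Information from one draw.** Under $\mathbb P_1$, the posterior over secrets is a product distribution, even for an adaptive learner, because the likelihood factors over draws. Fix a draw in context $\ell$. Let $p_t$ be the posterior of its secret after $t$ calls on that draw, so that $p_0$ is uniform. Put $V_t=\mathbb E\|p_t-p_0\|^2$.

Suppose that the next call on this draw uses $(i,b)$. The sign $y_1$ is independent of the secret and has the same law under $\mathbb P_0$ and $\mathbb P_1$. The conditional mean of $y_2$ is some $\beta\in\{0,\alpha\}$ under $\mathbb P_0$. Under $\mathbb P_1$ it is $\beta+\Delta$, where $\Delta=\alpha'(p_t(b)-1/G)$. Bounding KL by the chi-squared divergence, this call contributes at most
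$$\frac{\Delta^2}{1-\beta^2}\le8\alpha^2\|p_t-p_0\|^2.\tag{12}$$
In particular, first calls contribute nothing, so episodes contribute nothing.

Bayes' rule gives
$$p_{t+1}(\sigma)-p_t(\sigma)=p_t(\sigma)\,\frac{y_2\,\alpha'\,(\mathbf 1\{\sigma=b\}-p_t(b))}{1+y_2(\beta+\Delta)}.$$
The denominator is at least $1/2$, so
$$\|p_{t+1}-p_t\|^2\le32\alpha^2p_t(b)^2\le64\alpha^2\big(G^{-2}+\|p_t-p_0\|^2\big).$$
The increment has mean zero given everything before the call. Hence
$$V_{t+1}+G^{-2}\le(1+64\alpha^2)(V_t+G^{-2}).$$
Under the first condition of the theorem, $64\alpha^2t\le1$ for $t\le k-1$. It follows that $V_t\le128\alpha^2t/G^2$ in this range.

The expected number of demonstrations in context $\ell$ is $n/m$. The chain rule and (12) give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac nm\sum_{t=0}^{k-1}\frac{1024\alpha^4t}{G^2}=\frac{2^{11}\,n\,k(k-1)\,\alpha^4}{mA^2}.$$
This is at most $1/8$ for small enough $c$.

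**Conclusion.** Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/2$. The probability that the output plays $i=1$ in context $\ell$ is a $[0,1]$-valued function of the transcript. Its average probability of playing $i\ne j_\ell$ is therefore at least $1/4$.

Average over contexts and return to the real experiment. This probability remains at least $1/5$, so (11) gives an average error of at least $\alpha/10=\varepsilon$. Some instance attains this bound.

Under the second condition, delete the second term of (10) everywhere. The transitions are then independent of $j$, so calls reveal nothing. Changing $j_\ell$ changes the law of the demonstrations by KL divergence at most $3\alpha^2n/m$. For small enough $c$, the same conclusion follows. ∎

**The discounted case.** Take $m=1$ and $k\le1$, halve the reward, and make the second-layer states absorbing. Use the two possible discounted action-value functions as features. Every policy then has parameter $\mathbf e_j$, and $\|\varphi\|\le1/(1-\gamma)$. Assumption 1 of Moulin et al. (2025a) thus holds with $B_\theta=1$. The information argument is unchanged, and the normalized error is at least $\gamma/80$.

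### B.2 Proof of Proposition 1 (necessity of the assumptions)

In the first two parts, take $Z=100(n+T+1)^2$. All rewards not specified below are zero.

**Part 1.** Take $H\ge3$. For $h<H$, a state is $(z,w)$, with a tag $z\in[Z]$ and a word $w\in\{1,2\}^{h-1}$. The initial tag is uniform. Before layer $H-1$, the chosen action is appended to $w$.

An instance has an index $j\in\{1,2\}$ and a password $\sigma(z)\in\{1,2\}^{H-2}$ for each tag. At layer $H-1$, action $i$ leads to the final state $y=\mathbf e_i$. The exception is when $w=\sigma(z)$ and $i=j$, in which case $y=(1,1)$. The final reward is $y_j$.

Use features $\mathbf e_1$ before layer $H-1$, features $\mathbf e_i$ at layer $H-1$, and $\varphi=\psi=y/\sqrt2$ at the last layer. At layer $H-1$, the action value is $\mathbf 1\{i=j\}$. A softmax linear policy uses the same distribution at all states of that layer, so its values are constant on earlier layers. The assumptions therefore hold.

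The expert enters the password and plays $j$. Its demonstrations do not depend on $j$.

Draw $j$ and the passwords uniformly, and run the learner against the environment without the exception. Its transcript is independent of $j$ and of the passwords of undemonstrated tags. It draws a demonstrated tag with probability at most $1/100$. It makes a call at the password of an undemonstrated tag with probability at most $T2^{-(H-2)}\le1/8$.

Outside these events, the transcript agrees with the real one. The error is the probability of playing $i\ne j$, so its average is at least $1/2-1/8-1/100>1/10$.

**Part 2.** Partition $[Z]$ uniformly into equal halves $Z_0,Z_1$. At the single initial state, action $t\in\{0,1\}$ leads to a uniform tag in $Z_t$. From a tag in $Z_t$, action $a\in\{0,1\}$ leads to $y\in\{0,1\}$, with $\mathbb P(y=1)=(1-t+a)/2$.

For a uniform $j\in\{0,1\}$, a tag in $Z_t$ has reward $\mathbf 1\{t=j\}/4$, and the final reward is $\mathbf 1\{y=j\}/2$. The action value at every tag is then $(1+\mathbf 1\{a=j\})/4$. Assumption 1 holds with one-hot features of the action on the first two layers, and of $y$ on the last.

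The expert plays $j$ twice, which is optimal. Its final state is a fair coin.

Add one evaluation episode of the output policy to the experiment. Except with probability $1/100$, sampling tags with replacement agrees with sampling without replacement within each half. In the latter experiment, symmetry of the partition makes the tags a uniform sequence of distinct labels, whichever halves they come from. The transcript, including the evaluation episode, is then independent of $j$. The average error is at least $\frac14(\frac12-\frac1{100})>1/10$.

**Part 3.** At the initial state, action $a\in\{1,2\}$ leads to $s_a$. From $s_a$, the process moves to $y$ or $z_a$ with equal probability. From $y$, action $b$ leads to $o_b$. From $z_a$, every action leads to $o_{3-a}$. For $j\in\{1,2\}$, set
$$r(s_a)=\mathbf 1\{a=j\}/4,\qquad r(o_b)=\mathbf 1\{b=j\}/2.$$
This reward is linear in the features $\psi(s_a)=\mathbf e_a$ and $\psi(o_b)=\mathbf e_b$.

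Use $\varphi=\mathbf e_1$ on the first two layers, and set
$$\varphi(y,b)=\mathbf e_b,\qquad\varphi(z_a,\cdot)=\mathbf e_{3-a},\qquad\varphi(o_b,\cdot)=\mathbf e_b.$$
On the last two layers, every policy has parameter $\mathbf e_j/2$. On the first two, its action value is the constant $1/4+\pi(j\mid y)/4$. Assumption 1 holds.

The expert always plays $j$. Its feature sequence is $(\mathbf e_1,\mathbf e_1,\mathbf e_b,\mathbf e_b)$ with $b$ uniform, for either value of $j$. The transitions do not depend on $j$ either. The error is $\pi(3-j\mid y)/4$, whose average over $j$ is $1/8$. ∎

### B.3 Proof of Lemma 6 (concentration)

Fix $f$, and write $W=\hat g_i^1(f)-\hat g_i^2(f)$, so that $|W|\le4R$. Given $X_i=x$, let $\bar v(x)$ be the variance of one batch average at a fixed action, averaged over a uniform action. Then
$$\mathbb E[W^2\mid x,s_i=1]=2\operatorname{Var}_{a\sim\mathsf u}g_f(x,a)+2\bar v(x),\qquad\mathbb E[W^2\mid x,s_i=-1]=2\bar v(x).$$
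Thus $\mathbb E[s_iW^2]=S(f)$.

Decompose $W$ into $g_f(X_i,a_i^1)-g_f(X_i,a_i^2)$ and sampling noise. The first part is bounded by $4R$ and has second moment $S(f)$. Given the state and actions, the noise is a difference of two centered averages, each of at least $k/3$ independent variables bounded by $R$. Its fourth moment is $O(R^4/k^2)$. Hence
$$\mathbb EW^4=O\big(R^2S(f)+R^4/k^2\big).$$

Apply Bernstein's inequality and a union bound over the at most $e^{2D}$ pairs in the covers. Using $\sqrt{ab}\le a/2+b/2$ on the term involving $S(f)$, we obtain, with probability at least $1-\delta/(2H)$,
$$|\widehat S(f)-S(f)|\le\frac{S(f)}2+O\left(\frac{R^2\iota}n+\frac{R^2}k\sqrt{\frac\iota n}\right)\le\frac{S(f)}2+\frac\lambda2$$
for all these pairs. The last step uses (5).

Changing $Q$ and $Q'$ by at most $R\varepsilon'$ changes $W^2$ by at most $32R^2\varepsilon'\le\lambda/12$. The same bound applies to $\widehat S$ and to $S$. This extends the estimate to all pairs and proves the first claim.

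Each summand of $\widehat{\mathcal L}$ is bounded by $4R$. Hoeffding's inequality over the at most $e^{2D+D_\Pi}$ elements of the product cover gives a uniform error of
$$O\Big(R\sqrt{(\iota+D_\Pi)/n}\Big)+10R\varepsilon'$$
with probability at least $1-\delta/(2H)$. By (5), this is at most $R\varepsilon_0/24$. ∎
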